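# NP-hardness of minimum-time speed planning under a power constraint and a coarse discretization step

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the discretized speed planning problem for a vehicle with bounded force and power. Consolini, Laurini and Locatelli gave a convex reformulation of it under a bound on the discretization step $h$. On a level road the bound reads $\theta\le1$, for a dimensionless parameter $\theta$. We show that the constant $1$ is optimal unless P = NP.

Fix a vehicle with drag coefficient $\gamma>0$, friction coefficient $\mu$ and rolling resistance $c$. Fix a step $h\le 1/(2\gamma)$ such that $\theta>(1+(4\mu+c)^2)^{3/2}$, a bound that tends to $1$ with $\mu,c\to0$. Then minimizing travel time alone is NP-hard on roads with grades up to $4\mu+c$, and some instances have exponentially many isolated optimal solutions. The hardness is weak: accuracy $\varepsilon$ in the objective and the constraints can be reached in time polynomial in $1/\varepsilon$. Under the Exponential Time Hypothesis, this dependence cannot be lowered to $\varepsilon^{-o(1)}$.

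## 1 Introduction

A vehicle follows an assigned path, sampled at $n$ points with step $h$. We use the notation:

- $M$ is the mass, $P$ the maximum power, and $g$ the gravitational acceleration;
- $\mu$, $c$ and $\gamma$ are the friction, rolling resistance and mass-normalized drag coefficients;
- $\alpha_i$ is the slope angle and $w_i$ is half the squared speed at point $i$.

The model of [1] minimizes a weighted sum of travel time and energy. With zero weight on energy, it is

$$
\begin{aligned}
\min_w\ &\sum_{i=1}^{n-1}\frac{h}{\sqrt{2w_i}}\\
\text{s.t. }\ &f_i=\frac{w_{i+1}-w_i}{h}+\gamma w_i+g(\sin\alpha_i+c\cos\alpha_i), && i<n,\\
&|f_i|\le g\mu\cos\alpha_i,\qquad f_i\le\frac{P}{M\sqrt{2w_i}}, && i<n,\\
&0\le w_i\le w_i^{\max},\qquad w_1=w_{\rm in},\qquad w_n=w_{\rm fin}.
\end{aligned}
\tag{1}
$$

The power constraint is non-convex. Nevertheless, [1] proves that the feasible region is a lattice and derives an exact convex relaxation from this fact. Both results rest on [1, Assumption 2.1], which can be written as

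$$
\theta\cos^3\alpha_i\le1\quad\text{for all } i,\qquad\text{where}\quad \theta=\frac{hM^2(g\mu)^3}{(1-h\gamma)P^2}.
\tag{2}
$$

Condition (2) holds on every road if and only if $\theta\le1$. With zero weight on energy, the reference speeds of [1] are infinite, and its other hypotheses reduce to $h\gamma<1$. So (2) is the only real restriction in this case, and we ask how far it can be relaxed.

Throughout, $M,P,g,\mu,\gamma,h>0$ and $c\ge0$ are fixed rational numbers with $h\gamma\le1/2$. An instance consists of the rational numbers $\tan\alpha_i$, $w_i^{\max}$, $w_{\rm in}$ and $w_{\rm fin}$, and is assumed to have a finite optimal value. An *$\varepsilon$-solution* is a rational vector $w\ge0$ that violates each constraint by at most $\varepsilon$ and whose travel time exceeds the optimal value by at most $\varepsilon$.

### 1.1 Literature review

With constraints that are linear in the squared speed, minimum-time planning on a fixed path is convex [2]. Monotone constraints allow linear-time forward-backward algorithms [3, 4]. Pham and Pham [5] prove optimality of a related algorithm for small steps in the absence of zero-inertia points, and bound its error when such points occur. Their discretized problem is convex for every step.

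For the non-convex model with a power limit, Ardizzoni et al. [6] give an exact second-order cone relaxation under suitable assumptions. Paper [1] adds a final speed and gives a relaxation with box constraints only. Dynamic programming on a grid of speeds is classical [7].

NP-hardness is known when the route in a network must be chosen together with the speed [8, 9]. In (1) the route is fixed, the state is scalar, and there is no discrete decision. We know of no earlier hardness result for it.

### 1.2 Statement of contribution

Suppose that $\theta>(1+(4\mu+c)^2)^{3/2}$. We prove the following.

- Problem (1) has instances with $O(N)$ points and exactly $2^N$ optimal solutions. This rules out an exact convex reformulation with a continuous recovery map (Corollary 3.6).
- Computing an $\varepsilon$-solution, with $\varepsilon$ given in binary, is NP-hard (Theorem 4.3). The same then holds for the weighted problem of [1], which contains (1).
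- Under the Exponential Time Hypothesis (ETH), no algorithm runs in time $2^{o(n)}\varepsilon^{-o(1)}$ (Theorem 4.3). In contrast, $O(n^3/\varepsilon^2)$ operations always suffice (Proposition 2.1).

It follows that the constant $1$ in (2) cannot be replaced by any larger constant that is valid for all vehicles (Corollary 4.4). The hard roads have $|\tan\alpha_i+c|\le4\mu$ and include descents steeper than the friction limit, which the model permits.

### 1.3 Outline of the paper

Section 2 normalizes the problem and records the upper bounds. Section 3 builds a road section with two optimal speed profiles. Section 4 chains perturbed copies of it to encode Subset Sum. Section 5 discusses the scope of the result.

## 2 Normalization and upper bounds

Set
$$
a=1-h\gamma\in[\tfrac12,1),\qquad v_*=\Big(\frac{hP}{aM}\Big)^{1/3},\qquad u_i=\frac{2w_i}{v_*^2}.
$$
We describe a slope $\alpha$ by $\kappa=(\tan\alpha+c)/\mu$, and we define
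$$
A(\kappa)=2\theta^{1/3}\cos\alpha,\qquad \varphi(u)=u^{-1/2},\qquad \psi(u)=u+2u^{-1/2}.
$$
Up to a constant factor, the travel time is $\sum\varphi(u_i)$, which we call the *cost*. The constraints of step $i$ become $B_{\kappa_i}(u_i)\le u_{i+1}\le F_{\kappa_i}(u_i)$, where

$$
B_\kappa(u)=a\big(u-(1+\kappa)A(\kappa)\big),\qquad
F_\kappa(u)=\begin{cases}a\big(u+(1-\kappa)A(\kappa)\big),&u\le4/A(\kappa)^2,\\[2pt] a\big(\psi(u)-\kappa A(\kappa)\big),&u\ge4/A(\kappa)^2.\end{cases}
$$

Here $B_\kappa$ is full braking and $F_\kappa$ is full traction. Traction is limited by friction in the first case and by power in the second. We have $F_\kappa-B_\kappa\ge aA(\kappa)$.

The function $\psi$ is strictly convex, with $\psi(1)=3$, $\psi'(1)=0$ and $\psi''(1)=3/2$. Thus $F_\kappa$ is increasing if $A(\kappa)\le2$, which is condition (2). Otherwise it decreases on $[4/A(\kappa)^2,1]$ and increases elsewhere.

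The next proposition follows standard arguments [3, 4, 7] and is included for comparison.

**Proposition 2.1.**

(a) Under (2), an $\varepsilon$-solution can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.

(b) For any $\theta$, an $\varepsilon$-solution can be computed with $O(n^3/\varepsilon^2)$ operations on numbers of polynomial length.

*Proof.* (a) Start with $z$ equal to the speed limits, using the boundary values at the two ends. In a forward pass, replace $z_{i+1}$ by $\min\{z_{i+1},F_{\kappa_i}(z_i)\}$. In a backward pass, replace $z_i$ by $\min\{z_i,B_{\kappa_i}^{-1}(z_{i+1})\}$.

By monotonicity, $z$ dominates every feasible vector. Since $B_\kappa\le F_\kappa$, the backward pass preserves the traction constraints. So $z$ is feasible and optimal. Each operation amplifies errors by at most $2$, so $O(n+\log(1/\varepsilon))$ fractional bits and upward rounding suffice.

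(b) Feasibility gives $u_i-a^{i-1}u_1=O(n)$. Cover each of these ranges by a grid whose mesh is a small constant times $\varepsilon$. The maps $B_\kappa$ and $F_\kappa$ are uniformly Lipschitz. Hence rounding an optimal solution up to the grid violates the constraints by at most $\varepsilon/2$, and it does not increase the cost. Keep the grid points and transitions whose computed violation is at most $3\varepsilon/4$, and find a shortest path through the $n$ layers. ∎

## 3 A road section with two optimal profiles

From now on we make the following assumption.

**Assumption 3.1.** It holds that $\theta>(1+(4\mu+c)^2)^{3/2}$.

Equivalently, $A:=A(-4)>2$. Note that $A(\kappa)\ge A$ for all $\kappa\in[-4,4]$. We call $(1+\kappa)A(\kappa)$, $(1-\kappa)A(\kappa)$ and $\kappa A(\kappa)$ the *offsets* of a step.

**Lemma 3.2.** Each offset takes every value in $(-6,6)$ at some $\kappa\in(-4,4)$ where its derivative is nonzero.

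*Proof.* The values at $\kappa=\pm4$ have opposite signs and absolute value larger than $6$. As a function of $\alpha$, each offset is a sinusoid, so its derivative vanishes only at its global extrema. ∎

### 3.1 Switches

Consider a section with nodes $0,\dots,m$ and slopes $\kappa=(\kappa_0,\dots,\kappa_{m-1})$. A *mode* labels each step as a traction step or a braking step. Given an entry value $u_0$ and *slacks* $e_0,\dots,e_{m-1}$, a mode generates a profile by
$$
u_{j+1}=F_{\kappa_j}(u_j)-e_j\quad\text{(traction)},\qquad u_{j+1}=B_{\kappa_j}(u_j)+e_j\quad\text{(braking)}.
$$
For a mode $\sigma$, write $C^\sigma(u_0,\kappa,e)=\sum_{j=1}^m\varphi(u_j)$ for the cost and $X^\sigma(u_0,\kappa,e)=u_m$ for the exit value.

**Definition 3.3.** A *switch* consists of:

- a value $p\in(0,1)$;
- slopes $\kappa^*\in[-4,4]^m$, the last four of which lie in $(-4,4)$;
- two modes $\sigma\in\{0,1\}$, both ending with a traction step.

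Let $u^\sigma=(u_1^\sigma,\dots,u_m^\sigma)$ be the profile generated at the point $(p,\kappa^*,0)$, and let $\bar u_j=\max\{u_j^0,u_j^1\}$. The following conditions must hold, with all values and derivatives taken at that point.

- **(S1)** The two profiles are positive and distinct, and no traction step starts at the kink of $F_{\kappa_j^*}$. Moreover, $X^0=X^1=p$ and $C^0=C^1=:C_*$.
- **(S2)** The only positive vectors $(u_1,\dots,u_m)\le\bar u$ that satisfy the constraints of steps $1,\dots,m-1$ and have cost at most $C_*$ are $u^0$ and $u^1$.
- **(S3)** We have $\partial_{u_0}C^0=\partial_{u_0}C^1=:s$ and $\partial_{u_0}X^0=\partial_{u_0}X^1=:r$, with $|s|\le1/8$ and $0<|r|\le1/2$.
- **(S4)** We have $\partial_{e_j}(C^\sigma+SX^\sigma)>0$ for all $j$, both modes and all $|S|\le1/4$.
- **(S5)** The Jacobian of $(C^1-C^0,\,X^1-X^0)$ with respect to the last four slopes has rank two.

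Conditions (S1) and (S2) create a binary choice. By (S3), a small change of the entry value has the same first-order effect under both choices, so the speed can carry a running sum. Condition (S4) penalizes departures from the two modes, and (S5) allows us to choose the summands.

In our switch, one profile brakes at the first step and the other accelerates. A long descent brings them close together. The decreasing part of $F_\kappa$ then reverses their order just before the vehicle almost stops, so that the slower profile recovers the time it lost. Two further steps merge the profiles.

### 3.2 A limiting cost function

Fix $p\in(4/A^2,1)$ so close to $1$ that $\rho:=-\psi'(p)\le1/10$. Note that $\rho>0$. Set
$$
D=A+\frac2{\sqrt p}<2A,\qquad U_j=p+3A\sum_{i=0}^{j-1}a^{-i},
$$
and, for $y\in[0,D]$,
$$
\Phi(y)=\sum_{j\ge1}a^{-j/2}\big(\varphi(U_j+y)-\varphi(U_j)\big).
$$
Since $U_j\ge3Aa^{1-j}$, the series converges uniformly with all its derivatives. We have $\Phi'<0$, $\Phi''>0$ and $\Phi'''<0$.

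**Lemma 3.4.** There are $\Lambda>0$ and $y_0>D$ such that $G(y)=\Phi(y)-\Lambda(y-y_0)^2$ satisfies
$$
G(D)-G(0)=0,\qquad G'(0)+\rho\,G'(D)=0.
\tag{3}
$$
The Jacobian of (3) with respect to $(\Lambda,y_0)$ is invertible. Moreover, $G>G(0)$ on $(0,D)$, and $\xi:=-G'(D)$ satisfies
$$
0<\xi<a^{-1/2}|\varphi'(U_1+D)|.
\tag{4}
$$

*Proof.* We first look for $G$ with $G'=\Phi'+L$, where $L(y)=l_0+l_1y$. The equations (3) are linear in $(l_0,l_1)$, with determinant $D^2(\rho-1)/2\ne0$. So they have a unique solution, and for it $G'(0)=\rho\xi$.

Since $\int_0^DG'=0$, the error formula for the trapezoidal rule gives
$$
\frac{G'(0)+G'(D)}2=\frac{D^2}{12}\Phi'''(y')
$$
for some $y'\in[0,D]$. Hence
$$
\xi=\frac{D^2|\Phi'''(y')|}{6(1-\rho)}>0.
$$
The arithmetic-geometric mean inequality gives $U_j\ge3Aj\,a^{-(j-1)/2}$. Using $\sum_j j^{-7/2}<8/7$, we obtain
$$
|\Phi'''(y')|\le\frac{15}8\sum_{j\ge1}a^{-j/2}U_j^{-7/2}\le\frac{15}7\,a^{-1/2}(3A)^{-7/2}.
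$$
With $D<2A$ and $\rho\le1/10$, this yields $\xi<0.034\,a^{-1/2}A^{-3/2}$. On the other hand, $U_1+D<5.5A$, so $|\varphi'(U_1+D)|>0.038\,A^{-3/2}$. This proves (4).

The right-hand side of (4) is the first term of $|\Phi'(D)|$. Therefore
$$
L(D)=|\Phi'(D)|-\xi>0,\qquad L(0)=|\Phi'(0)|+\rho\xi>L(D).
$$
Thus $L(y)=-2\Lambda(y-y_0)$ with $\Lambda>0$ and $y_0>D$. The change of variables $(\Lambda,y_0)\mapsto(l_0,l_1)$ is a local diffeomorphism, which gives the claim on the Jacobian.

Finally, $G'$ is strictly concave and $G'(0)>0>G'(D)$. So $G$ first increases and then decreases, and $G>G(0)=G(D)$ on $(0,D)$. ∎

### 3.3 Construction of a switch

**Proposition 3.5.** Under Assumption 3.1 there is a switch. Its data $p$ and $\kappa^*$ can be taken to be real algebraic numbers.

*Proof.* Let $(\Lambda^*,y_0^*)$ be the pair given by Lemma 3.4, and define $\zeta^*>0$ by
$$
\frac{\zeta^*}{1+\zeta^*}=\frac{\rho\,(y_0^*-D)}{y_0^*}.
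$$
The construction depends on a large integer $k$ and on parameters $(\Lambda,y_0,\zeta)$ in a small closed box around $(\Lambda^*,y_0^*,\zeta^*)$. All asymptotics refer to $k\to\infty$ and are uniform on this box.

**The road.** We define the slopes together with a family of profiles $u_j(y)$, $y\in[0,D]$, all starting from $u_0=p$.

1. *Descent.* Set $\kappa_0=\dots=\kappa_{k-1}=-4$. The value $u_1(y)=a(U_1+y)$ runs from $B_{-4}(p)$ to $F_{-4}(p)$. Brake fully from node $1$ on. Then $u_j(y)=a^j(U_j+y)$ for $1\le j\le k$.

2. *Approach.* We have $3\le u_k(0)\le1+3A/(1-a)$. Continue to brake with $\kappa=-1$, for which $B_{-1}(u)=au$. Let $q-1$ be the first node with $u_{q-1}(0)\le2$. Then $q-k$ is bounded and $u_{q-1}(0)>1$. Put $\tau=a^q$, and brake once more with the offset that gives
$$
u_q(y)=1+\tau(y-y_0).
$$
Thus $u_j(y)=u_j(0)+a^jy$ for all $1\le j\le q$.

3. *Near stop.* Put $\nu=\big(3a\tau^2/(8\Lambda)\big)^{2/3}$. Apply full traction at step $q$, with the offset that gives
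$$
u_{q+1}(y)=\nu+a\big(\psi(u_q(y))-3\big).
$$
This is decreasing in $y$, and it equals $\nu+O(\tau^2)=\nu(1+o(1))$.

4. *Restart.* Apply full traction at step $q+1$, where it is limited by friction. The gap $d=u_{q+2}(0)-u_{q+2}(D)$ is positive, is $O(\tau^2)$, and does not depend on the offset. Choose the offset so that $u_{q+2}(0)=1-\zeta d$. Then $u_{q+2}(D)=1-(1+\zeta)d$.

5. *Merge.* Apply full traction at step $q+2$. Then $u_{q+3}(y)$ is increasing in $y$, with a total variation $d'=o(1)$. Choose the offset so that $\psi(u_{q+3}(0))=\psi(u_{q+3}(D))$. These two values of $u_{q+3}$ are then $1\mp\frac{d'}2(1+o(1))$. Finally, set $m=q+4$, and apply full traction at step $q+3$ with the offset that gives $u_m(0)=u_m(D)=p$.

Steps $q$, $q+2$ and $q+3$ start within $o(1)$ of $1$. They are therefore limited by power, whatever slope in $[-4,4]$ is chosen. Since $1\le1/a\le2$, all the offsets that we had to choose lie in $(-6,6)$, and Lemma 3.2 provides the slopes.

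Mode $0$ brakes at steps $0,\dots,q-1$ and uses traction afterwards. Mode $1$ differs only in using traction at step $0$. Their profiles are $u_j(0)$ and $u_j(D)$.

**Choice of the parameters; (S1) and (S3).** Let $G_k(y)=\sum_{j=1}^m\varphi(u_j(y))$. We claim that
$$
G_k'(y)\to\Phi'(y)-2\Lambda(y-y_0)\quad\text{uniformly on }[0,D].
\tag{5}
$$
Nodes $1,\dots,k$ contribute a partial sum of the series for $\Phi'$. Nodes $k+1,\dots,q$ contribute $O(a^k)$, and nodes $q+2,\dots,m$ contribute $O(\tau^2)$. Node $q+1$ contributes
$$
\varphi'(u_{q+1}(y))\,a\tau\,\psi'(u_q(y))=-\tfrac34a\tau^2\nu^{-3/2}(y-y_0)(1+o(1))=-2\Lambda(y-y_0)(1+o(1)).
$$
This proves (5).

Changing the entry value changes $y$ at rate $1$ in mode $0$, and at rate $\psi'(p)=-\rho$ in mode $1$. Hence
$$
\partial_{u_0}C^0=G_k'(0),\quad \partial_{u_0}C^1=-\rho\,G_k'(D),\quad \partial_{u_0}X^0=u_m'(0),\quad \partial_{u_0}X^1=-\rho\,u_m'(D).
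$$
By the chain rule,
$$
u_m'(y)=a^4\tau\,\psi'(u_q(y))\,\psi'(u_{q+2}(y))\,\psi'(u_{q+3}(y)).
$$
At $y=0$ and $y=D$ this is nonzero and tends to $0$. The ratios of the three factors $\psi'$ at $y=0$ to those at $y=D$ tend to $y_0/(y_0-D)$, $\zeta/(1+\zeta)$ and $-1$. Therefore
$$
\frac{\partial_{u_0}X^0}{\partial_{u_0}X^1}\to\frac{y_0}{\rho\,(y_0-D)}\cdot\frac{\zeta}{1+\zeta}.
$$

Now consider the three equations
$$
G_k(D)-G_k(0)=0,\qquad G_k'(0)+\rho\,G_k'(D)=0,\qquad \frac{\partial_{u_0}X^0}{\partial_{u_0}X^1}-1=0.
$$
Their left-hand sides are continuous in $(\Lambda,y_0,\zeta)$ and converge uniformly to a smooth map. This map vanishes at $(\Lambda^*,y_0^*,\zeta^*)$, and by Lemma 3.4 its Jacobian there is invertible. By Brouwer's fixed point theorem, the equations have solutions for all large $k$ that converge to this point. We use these solutions from now on.

Then (S1) holds, and $G_k'\to G'$ uniformly, with $G$ as in Lemma 3.4. Also $r\to0$ and $s\to\rho\xi<1/8$, so (S3) holds for large $k$. Since $G'(0)>0>G'(D)$ and $G>G(0)$ on $(0,D)$, for large $k$ we also have
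$$
G_k(y)>G_k(0)=G_k(D)=C_*\qquad\text{for }0<y<D.
\tag{6}
$$

**Proof of (S2).** Let $W_m=\varphi$. For $j=q+3,\,q+2,\,q+1$ and $0<u\le\bar u_j$, define
$$
W_j(u)=\varphi(u)+W_{j+1}\big(\min\{F_{\kappa_j}(u),\bar u_{j+1}\}\big),
$$
with value $+\infty$ if $F_{\kappa_j}(u)\le0$. We claim, by backward induction, that $W_j$ is nonincreasing, and strictly decreasing where finite.

The claim is clear on intervals where $F_{\kappa_j}$ is increasing or is at least $\bar u_{j+1}$. This covers the case $j=q+1$ entirely. For $j=q+3$ and $j=q+2$, the remaining values of $u$ lie between $u_j(0)$ and $u_j(D)$. There $F_{\kappa_j}'=o(1)$ and the derivative of $W_{j+1}$ is bounded, so $W_j'=-1/2+o(1)$. This proves the claim.

It follows that every admissible continuation from $u_{q+1}$ has cost at least $W_{q+1}(u_{q+1})$. Equality requires taking the largest admissible value at each later node.

Now let $u$ be a vector as in (S2), and define $y$ by $u_q=u_q(0)+\tau y$. The speed limit gives $y\le D$. The braking constraints, applied backward from node $q$, give $u_j\le u_j(0)+a^jy$ for $1\le j\le q$.

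Suppose that $y<0$. Then $u_j<u_j(0)$ for $j\le q$, and $u_{q+1}\le\bar u_{q+1}=u_{q+1}(0)$. So the cost exceeds $G_k(0)=C_*$, a contradiction.

Hence $y\in[0,D]$ and $u_{q+1}\le u_{q+1}(y)$. The values $u_j(y)$ with $j>q$ respect the limits, by monotonicity in $y$ for $j<m$ and by convexity of $\psi$ for $j=m$. So $W_{q+1}(u_{q+1}(y))=\sum_{j>q}\varphi(u_j(y))$. The cost of $u$ is therefore at least $G_k(y)$, with equality only if $u_j=u_j(y)$ for all $j$. By (6), $u$ is $u^0$ or $u^1$.

**Proof of (S4).** Let $Y_j$ be the derivative of $C^\sigma+SX^\sigma$ with respect to $u_j$, when the later steps have zero slack. We need $Y_{j+1}<0$ for each traction step $j$, and $Y_{j+1}>0$ for each braking step $j$.

For the last four steps,
$$
Y_m=\varphi'(p)+S<0,\qquad Y_{q+3},\,Y_{q+2}=-\tfrac12+o(1),\qquad Y_{q+1}=\varphi'(u_{q+1})+aY_{q+2}<0.
$$
For $1\le j\le q$, with $y=0$ in mode $0$ and $y=D$ in mode $1$,
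$$
a^jY_j=G'(y)+\sum_{i=1}^{j-1}a^i\,|\varphi'(u_i(y))|+o(1),
$$
where the error term does not depend on $j$. In mode $0$ this is positive, since $G'(0)=\rho\xi>0$. In mode $1$ it is $-\xi+o(1)<0$ for $j=1$. For $j\ge2$ it is positive by (4), because $a|\varphi'(u_1(D))|=a^{-1/2}|\varphi'(U_1+D)|$. These are the required signs.

**Proof of (S5).** By Lemma 3.2, the offsets of the last four steps can be varied independently.

First, vary the offsets of steps $q$ and $q+1$ so that both profiles are translated at node $q+1$ and are unchanged afterwards. This leaves $X^1-X^0$ fixed. It changes $C^1-C^0$ at rate $\varphi'(u^1_{q+1})-\varphi'(u^0_{q+1})\ne0$.

Second, vary the offset of step $q+2$, which translates both profiles at node $q+3$. This changes $X^1-X^0$ at rate $a\big(\psi'(u^1_{q+3})-\psi'(u^0_{q+3})\big)\ne0$. So the rank is two.

**Algebraic data.** Fix a sufficiently large $k$. With $m$ and the modes fixed, Definition 3.3 is a first-order condition on $(p,\kappa^*)$ with real algebraic coefficients. It has a real solution, so it has a real algebraic one by the Tarski–Seidenberg principle [10]. ∎

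**Corollary 3.6.** Under Assumption 3.1, for every $N$ there is an instance of (1), with algebraic data and $n=O(N)$, that has exactly $2^N$ optimal solutions. In particular, its optimal set is not a continuous image of the optimal set of a convex program.

*Proof.* Start at $p$ and concatenate $N$ copies of the switch, with speed limits $\bar u$. Add a final step with $\kappa=0$ and final value $0$. This step is feasible because $B_0(p)<0<F_0(p)$.

By (S2), each copy costs at least $C_*$, with equality only for $u^0$ and $u^1$. All $2^N$ concatenations of these profiles are feasible. Finally, a continuous image of a convex set is connected. ∎

## 4 The reduction from Subset Sum

Fix a switch with algebraic data. It depends only on the vehicle and on $h$, and so do all constants in this section. Its data and the derivatives in Definition 3.3 are fixed algebraic numbers, so they can be approximated in time polynomial in the number of digits.

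Subset Sum asks, given positive integers $t_1,\dots,t_N\le T$, whether $\sum_it_i\sigma_i=T$ for some $\sigma\in\{0,1\}^N$. It is NP-complete [11]. We may assume that $N$ exceeds any fixed constant.

### 4.1 The instance

Set
$$
\delta=\frac{|r|^{3N}}{T^2},\qquad \omega=\delta\,T|r|^{-N}.
$$
Then $\delta\le\omega\le4^{-N}$ and $N\omega^2=N|r|^N\delta=o(\delta)$. Define
$$
S_N=\tfrac14,\qquad S_{i-1}=s+rS_i.
$$
By (S3), $|S_i|\le1/4$ for all $i$.

By (S5), there are vectors $\pi'$ and $\pi''$, supported on the last four slopes, along which $(C^1-C^0,X^1-X^0)$ has derivatives $(1,0)$ and $(0,1)$. Put
$$
\pi_i=\delta\,t_i\,r^{\,i-N}(\pi''-S_i\pi')=O(\omega).
$$
By construction,
$$
\nabla_\kappa(X^1-X^0)\cdot\pi_i=\delta\,t_i\,r^{\,i-N},\qquad
\nabla_\kappa(C^1+S_iX^1)\cdot\pi_i=\nabla_\kappa(C^0+S_iX^0)\cdot\pi_i.
\tag{7}
$$
Finally, define
$$
x^*=\delta T+\sum_{i=1}^Nr^{N-i}\,\nabla_\kappa X^0\cdot\pi_i,\qquad
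J_*=NC_*+\sum_{i=1}^N\nabla_\kappa(C^0+S_iX^0)\cdot\pi_i-\frac{x^*}4.
$$
Note that $x^*=O(\omega)$ and $J_*=NC_*+O(N\omega)$.

The road starts at value $p$ and consists of $N$ copies of the switch. Copy $i$ has slopes $\kappa^*+\pi_i$ and speed limits $\bar u_j+N\omega$, except that the last node of the last copy has limit $p+x^*$. A final step with $\kappa=0$ leads to the value $0$.

We round these data by at most $\omega^2$, so that the data of (1) are rational and all slopes remain in $[-4,4]$. The instance has $n=Nm+2$ points and is computable in polynomial time.

### 4.2 Analysis of the instance

For a given profile, let $J$ be the total cost of the $N$ copies. Let $p+x_i$ be the exit value of copy $i$, and $p+x_0$ the initial value. Given $\sigma\in\{0,1\}^N$, let $e^i$ be the vector of slacks of copy $i$ in mode $\sigma_i$, and let $E=\sum_i\|e^i\|_1$.

**Lemma 4.1.** If $x_0=O(\omega^2)$ and $E\le N^{-2}$, then $x_i=O(\omega+E)$ for all $i$, and
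$$
x_N-x^*=\delta\Big(\sum_it_i\sigma_i-T\Big)+O(E+\omega^2),
\tag{8}
$$
$$
J+\frac{x_N-x^*}4=J_*+\sum_i\nabla_e(C^{\sigma_i}+S_iX^{\sigma_i})\cdot e^i+O\big(N(E+\omega)^2\big).
\tag{9}
$$

*Proof.* By (S1), $C^\sigma$ and $X^\sigma$ are smooth near $(p,\kappa^*,0)$. Taylor's formula and (S3) give
$$
x_i=rx_{i-1}+\nabla_\kappa X^{\sigma_i}\cdot\pi_i+\nabla_eX^{\sigma_i}\cdot e^i+O\big(x_{i-1}^2+\|e^i\|_1^2+\omega^2\big),
$$
where the remainder includes the rounding errors. Since $|r|\le1/2$, induction gives $x_i=O(\omega+E)$. Unrolling the recursion and using the first identity in (7) gives (8).

Let $C_i$ be the cost of copy $i$. Expanding it in the same way and using $S_{i-1}=s+rS_i$, we get
$$
\begin{aligned}
C_i+S_ix_i-S_{i-1}x_{i-1}={}&C_*+\nabla_\kappa(C^{\sigma_i}+S_iX^{\sigma_i})\cdot\pi_i\\
&+\nabla_e(C^{\sigma_i}+S_iX^{\sigma_i})\cdot e^i+O\big((E+\omega)^2\big).
\end{aligned}
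$$
By (7), the term with $\pi_i$ does not depend on $\sigma_i$. Summing over $i$ gives (9). ∎

The next lemma shows that Lemma 4.1 applies to every good profile. We use the Łojasiewicz inequality [10, Corollary 2.6.7] in the following form. Let $H_1,H_2\ge0$ be continuous semialgebraic functions on a compact semialgebraic set, and suppose that $H_2$ vanishes wherever $H_1$ does. Then $H_2\le KH_1^\beta$ for some $K>0$ and $\beta\in(0,1]$.

**Lemma 4.2.** Suppose that a profile violates each constraint by $O(\omega^2)$ and has $J\le J_*+\delta$. Then $E\le N^{-2}$ for some $\sigma\in\{0,1\}^N$.

*Proof.* Let
$$
Z=\{u\in\mathbb R^m:\ (C_*+1)^{-2}\le u_j\le\bar u_j+1\}.
$$
For $u\in Z$, let $C(u)$ be its cost. Let $V(u)\ge0$ be its largest violation of the limits and step constraints in (S2). By (S2) and the Łojasiewicz inequality,
$$
\operatorname{dist}\big(u,\{u^0,u^1\}\big)\le K\big(V(u)+\max\{C(u)-C_*,0\}\big)^\beta\qquad\text{on }Z.
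\tag{10}
$$

On each copy, the given profile has $V=O(N\omega)$, and it belongs to $Z$ if its cost is at most $C_*+1$. If a copy costs at most $C_*$, then (10) places it within $O((N\omega)^\beta)$ of $u^0$ or $u^1$. Hence every copy costs at least $C_*-O((N\omega)^\beta)$.

Since $J\le NC_*+O(N\omega)$, every copy also costs at most $C_*+O(N(N\omega)^\beta)$. We now apply (10) again and use $\omega\le4^{-N}$. The distance of each copy from one of the two profiles, say $u^{\sigma_i}$, is exponentially small in $N$. The entry values are then exponentially close to $p$, and all slacks are exponentially small. ∎

**Theorem 4.3.** Let Assumption 3.1 hold, with $0<h\gamma\le1/2$.

(a) Computing an $\varepsilon$-solution of (1), with $\varepsilon$ given in binary, is NP-hard. This holds even if $w_{\rm fin}=0$ and $|\tan\alpha_i+c|\le4\mu$ for all $i$.

(b) Under ETH, no algorithm computes an $\varepsilon$-solution in time $2^{o(n)}\varepsilon^{-o(1)}$ times a polynomial in the input size.

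*Proof.* We first construct feasible profiles. For any $\sigma$, follow the modes $\sigma_i$ with zero slacks. Then increase the last slack of the last copy, if necessary, just enough to respect the limit at its exit.

By Lemma 4.1, this increase is $O(\omega)$, so the braking constraint still holds. All nodes of the copies are within $O(\omega)$ of their unperturbed values, so they respect the limits $\bar u_j+N\omega$. The final step is feasible since $B_0(p)<0<F_0(p)$. Thus the instance always has a finite optimal value.

Suppose that $\sum_it_i\sigma_i=T$. By (8), the last slack and $x_N-x^*$ are both $O(\omega^2)$. Then (9) gives
$$
J\le J_*+O(N\omega^2)=J_*+o(\delta).
$$

Suppose instead that the Subset Sum instance has no solution. Consider any profile with violations $O(\omega^2)$ and with $J\le J_*+\delta$, and choose $\sigma$ by Lemma 4.2. Every slack is at least $-O(\omega^2)$, and $x_N\le x^*+O(\omega^2)$.

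By (S4), the coefficients of the slacks in (9) lie between two positive constants. The remainder in (9) is $O(E/N+N\omega^2)$, because $E\le N^{-2}$. Hence, for a constant $K_1>0$,
$$
J-J_*\ge K_1\big(E+|x_N-x^*|\big)-O(N\omega^2).
$$
Since $|\sum_it_i\sigma_i-T|\ge1$, equation (8) gives
$$
\delta\le|x_N-x^*|+O(E+\omega^2).
$$
It follows that $J\ge J_*+K_2\delta$ for a constant $K_2\in(0,1)$. This bound is trivial if $J>J_*+\delta$, so it holds for every profile with violations $O(\omega^2)$.

Take a rational $\varepsilon$ of order $\omega^2$. Up to a constant factor, the travel time of an $\varepsilon$-solution is $J+\varphi(p)+O(\omega^2)$. So comparing its value $J$ with $J_*+K_2\delta/2$ decides the Subset Sum instance. The comparison needs only polynomially many digits, which proves (a).

For (b), note that $n=O(N)$ and $\log(1/\varepsilon)=O(N+\log T)$. The standard reduction from 3-SAT to Subset Sum makes both $N$ and $\log T$ linear in the number of clauses. Under ETH, 3-SAT has no algorithm that is subexponential in the number of clauses [12]. ∎

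**Corollary 4.4.** For every $\eta>0$ there are a vehicle and a step with $\theta<1+\eta$ for which computing an $\varepsilon$-solution of (1) is NP-hard.

*Proof.* Choose $\mu$ and $c$ so small that $(1+(4\mu+c)^2)^{3/2}<1+\eta$. Choose any $h$ and $\gamma$ with $0<h\gamma\le1/2$. Then choose $P$ so that $\theta$ lies strictly between these two bounds. ∎

**Remark 4.5.** Suppose that $\cos\alpha_i$ is replaced by $1$ in (1), and that $\sin\alpha_i$ is given as input. Then $\kappa=(\sin\alpha+c)/\mu$ and $A(\kappa)=2\theta^{1/3}$ is constant, so Lemma 3.2 is immediate for $\theta>1$. If $4\mu+c<1$, all $\kappa\in[-4,4]$ are available and the proofs apply unchanged. In this variant the threshold is exact for each such vehicle: the problem is polynomially solvable for $\theta\le1$ and NP-hard for $\theta>1$.

## 5 Conclusions

The step condition of [1] cannot be relaxed by any constant factor uniformly over vehicles, unless P = NP. This is already true when energy is ignored. Under Assumption 3.1, the optimal set can be disconnected, and the dependence on accuracy changes from $\log(1/\varepsilon)$ to a power of $1/\varepsilon$ under ETH.

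As an illustration, take the Citroën Ami data used in [1], namely $P/M=8$ W/kg, $\gamma=6.3733\cdot10^{-4}\ \mathrm{m}^{-1}$ and $c=0.013$.

| Friction $\mu$ | Polynomially solvable on every road | NP-hard |
|---|---|---|
| 0.4 | $h\le1.05$ m | $7.3\text{ m}\le h\le780$ m |
| 0.1 | $h\le64$ m | $82\text{ m}\le h\le780$ m |

The result concerns the discretization in (1), not the continuous problem. If the power constraint of step $i$ is evaluated at $w_{i+1}$ instead of $w_i$, it becomes
$$
w_{i+1}-\frac{hP}{M\sqrt{2w_{i+1}}}\le(1-h\gamma)w_i-hg(\sin\alpha_i+c\cos\alpha_i).
$$
Both sides are increasing, so monotonicity holds for every $h<1/\gamma$. Changing the scheme in this way removes the obstruction.

Two cases of (1) remain open. The first is the range $1<\theta\le(1+(4\mu+c)^2)^{3/2}$ for a fixed vehicle. The second is the case $\theta>1$ on roads whose slopes all stay within the friction limit.
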